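# ON THE NUMBER OF CONSTRAINTS THAT HAVE TO BE LINEARIZED IN NONLINEAR PROGRAMMING PROBLEMS WITH INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sequential Quadratic Programming (SQP) method with working sets evaluates all $m$ constraints at its trial points, but differentiates only some of them. We determine, up to logarithmic factors, how many constraint gradients are needed in the worst case to reach an $\varepsilon$-KKT point. The problem may be nonconvex. We assume bounded and Lipschitz continuous gradients, an objective that is bounded below, and a uniform extended Mangasarian-Fromovitz constraint qualification. Let $M=\min\{m,\varepsilon^{-2}\}$. We give a randomized algorithm of SQP type which, with high probability and up to logarithmic factors, takes $\varepsilon^{-2}$ iterations, with one function evaluation each, and $\sqrt M\varepsilon^{-2}$ constraint gradients in all. For any fixed budget of function evaluations and in sufficiently high dimension, every randomized algorithm needs order $\sqrt M\varepsilon^{-2}$ constraint gradients. For deterministic algorithms the exact order is $M\varepsilon^{-2}$. Only evaluations are counted, not linear algebra.

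AMS Mathematics Subject Classification: 90C30, 90C55, 90C60, 65K05.

Key words and phrases: Nonlinear programming, sequential quadratic programming, $l_\infty$ penalty function, working set, evaluation complexity.

## 1. Introduction

We study the problem

$$(P)\qquad \min\ f(x)\quad \text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

where $f,g_1,\dots,g_m:R^n\to R$ are smooth and possibly nonconvex, and $m$ may be very large. Let $p(x)=\max_i[g_i(x)]_+$.

Liu [13] proposed an SQP method for (P) based on the $l_\infty$ penalty function $f+\beta p$. At the iterate $x^k$ it solves

$$\begin{array}{ll}\min & \langle f'(x^k),d\rangle+\frac12\langle H^kd,d\rangle+\beta_kt\\ \text{s.t.}& g_i(x^k)+\langle g_i'(x^k),d\rangle\le t,\quad t\ge0,\quad i\in I_k.\end{array} \tag{2}$$

The line search uses the values of all constraints, while gradients are required only on the working set $I_k$. The purpose of $I_k$ is to keep the number of linearized constraints small, but the convergence theorem of [13] assumes that eventually $I_k=\{1,\dots,m\}$. Other rules for selecting or sampling constraints appear in [15, 18, 21]. We ask how much the best possible rule can save.

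Throughout the paper, $x^0$ is a given starting point, which may be infeasible, and we make two assumptions.

**(A1)** *The gradients $f',g_1',\dots,g_m'$ have norm at most $L$ and are $L$-Lipschitz continuous, and $f(x^0)-\inf f+p(x^0)\le D$. The constants $L,D\ge1$ are known.*

**(A2)** *There is $\sigma\in(0,1]$ such that for every $x$ some unit vector $e$ satisfies $\langle g_i'(x),e\rangle\le-\sigma$ for all $i$ with $g_i(x)\ge0$.*

Assumption (A2) is the uniform version of the extended Mangasarian-Fromovitz constraint qualification used in [13]. For $\varepsilon\in(0,1]$ we call $x$ an *$\varepsilon$-KKT point*, with multiplier $\mu\ge0$, if

$$\Big\|f'(x)+\sum_i\mu_ig_i'(x)\Big\|\le\varepsilon,\qquad p(x)\le\varepsilon,\qquad \mu_i=0\ \text{ whenever } g_i(x)<-\varepsilon. \tag{3}$$

We count the two kinds of information used by (2). A *function evaluation* returns $f(x),g_1(x),\dots,g_m(x)$. A *constraint gradient* is one vector $g_i'(x)$. Put

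$$M=\min\{m,\varepsilon^{-2}\}.$$

Methods that linearize all constraints take $O(\varepsilon^{-2})$ iterations when the penalty parameters are bounded [7], hence $O(m\varepsilon^{-2})$ constraint gradients; see also [11]. The subgradient method uses one constraint per iteration and needs $O(\varepsilon^{-4})$ iterations to reach near-stationarity of the penalty function [8]. The bounds for first-order penalty and minimax methods [12, 17] count gradients of a whole penalty function or Lagrangian, each of which may involve all $m$ constraints. Thus $O(M\varepsilon^{-2})$ is the best order that we know from earlier work for the present count.

We prove the following worst-case orders under (A1) and (A2). The upper bounds hold in every dimension. The lower bounds hold for small $\varepsilon$, fixed values of $L,D,\sigma$ and any fixed budget of function evaluations, in sufficiently high dimension.

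| Algorithms | Constraint gradients that suffice | Constraint gradients that are necessary |
|---|---|---|
| deterministic | $O(M\varepsilon^{-2})$ | $\Omega(M\varepsilon^{-2})$ |
| randomized | $\tilde O(\sqrt M\varepsilon^{-2})$ | $\Omega(\sqrt M\varepsilon^{-2})$ |

So for $m\le\varepsilon^{-2}$, no deterministic rule gains more than a constant factor over linearizing everything. In contrast, our randomized algorithm keeps the iteration bound $\tilde O(\varepsilon^{-2})$ of the full method and needs only $\tilde O(\min\{\sqrt m,1/\varepsilon\})$ constraint gradients per iteration in the amortized sense. This is the same order as the known bound for minimizing an average of $m$ smooth functions [9].

The difficulty, compared with an average, is that the weights of the constraints in the Lagrangian change. Smoothing the penalty function produces a gradient with Lipschitz constant of order $1/\varepsilon$, which cancels the gain from variance reduction. Our main new device is a rule for the multipliers under which every movement of the multipliers, on every dyadic time scale, decreases a merit function. This decrease pays for the samples needed to follow the movement.

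The other ingredients have the following sources.

- Recursive gradient estimates come from [9, 16], and their arrangement in a binary tree appears in [2].
- Sampling from exponential weights is used for convex problems in [5], and sampling from a difference of weights is due to [6].
- We use Broyden's update [3], together with the idea of Karmarkar, O'Carroll and Sidford [10] that an unsuccessful step must improve a model of the matrix.
- The lower bounds adapt the chains and random rotations of [4], the localization of noise in [1], and the adversary of [20]. The variance reduction lower bounds in [1, 9] assume smoothness only in mean square. Since (A1) restricts each constraint separately, a different construction is needed.

In Section 2 we state the algorithm, bound its cost and prove the lower bounds. Section 3 contains some concluding remarks. We use the following notation.

— $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $l_1$- and $l_\infty$-norms, and $[z]_+=\max\{0,z\}$;

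— $E$ is the identity matrix and $\mathbf 1$ is the vector of ones;

— $\Sigma$ is the set of probability vectors $y=(y_0,\dots,y_m)$, and $KL(y,\bar y)=\sum_iy_i\log(y_i/\bar y_i)$;

— $[k]_j=2^j\lfloor k/2^j\rfloor$ for integers $k,j\ge0$;

— $\tilde O$ hides powers of logarithms of $m$, $1/\varepsilon$ and the inverse failure probability.

## 2. Main results

### 2.1. Model of an algorithm

For a penalty parameter $\beta\ge1$, put $L_\beta=(1+\beta)L$, $\delta=\varepsilon/(10L_\beta)$ and

$$\varphi_0=\frac f{L_\beta},\qquad \varphi_i=\frac{f+\beta(g_i-\varepsilon/2)}{L_\beta}\quad(1\le i\le m),\qquad \psi=\max_{0\le i\le m}\varphi_i .$$

Thus $\psi$ is a scaled $l_\infty$ penalty function for slightly relaxed constraints. We have $\delta\le1/20$, and (A1) gives

$$\|\varphi_i'(x)\|\le1,\qquad \|\varphi_i'(x)-\varphi_i'(\bar x)\|\le\|x-\bar x\|,\qquad \psi(x^0)-\inf\psi\le D. \tag{4}$$

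We call $(x,y)\in R^n\times\Sigma$ a *stationary pair* if

$$\Big\|\sum_iy_i\varphi_i'(x)\Big\|\le5\delta,\qquad y_i=0\ \text{ whenever }\varphi_i(x)<\psi(x)-\delta. \tag{5}$$

The penalty parameter is adjusted automatically, so $\sigma$ need not be known.

**Algorithm 1**

*Initial.* Set $\beta=1$.

*Step 1.* Starting from $x^0$, compute a stationary pair $(x,y)$.

*Step 2.* If $y_0>0$, return $x$ and $\mu=\beta(y_1,\dots,y_m)$. Otherwise double $\beta$ and go to Step 1.

We now describe the randomized procedure for Step 1. Fix a failure probability $\eta\in(0,1)$. Let $K=2^J$ be the smallest power of two with $K\ge\min\{\sqrt{m+1},1/\delta\}$, and set

$$\tau=\frac{\delta}{2\log((2m+2)/\delta)},\qquad \alpha=\frac\tau8,\qquad N=\Big\lfloor\frac{64D}{\tau\delta}\Big\rfloor+1,$$

$$S=\Big\lceil16(2J+1)^2\big(1+\sqrt{2\log(6\beta N/\eta)}\big)^2\Big\rceil .$$

Then $\alpha\le\delta/64$, $J\ge1$, $K\delta\le2$ and $K\le N$.

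*Sampling.* Let $c\in R^{m+1}$, and let $h_0,\dots,h_m$ be vectors with $\|h_i\|\le\rho\delta$. The estimate $\mathrm{Est}(c,(h_i),\rho)$ of $\sum_ic_ih_i$ is obtained by drawing $\lceil S\rho^2\|c\|_1^2\rceil$ independent indices with probabilities $|c_i|/\|c\|_1$ and averaging the vectors $\|c\|_1\,\mathrm{sign}(c_i)h_i$. Only the drawn vectors are computed. For $c=0$ the estimate is $0$.

If $m+1\le\delta^{-2}$, we compute all gradients at every $K$-th iterate and put $a_i^k=\varphi_i'(x^{[k]_J})$. Otherwise we put $a_i^k=0$. All steps will have length at most $\alpha$, so $\|\varphi_i'(x^k)-a_i^k\|\le K\delta$ in both cases. We estimate $\sum_ic_i\varphi_i'(x^k)$ by

$$G_k(c)=\sum_ic_ia_i^k+\mathrm{Est}\big(c,(\varphi_i'(x^k)-a_i^k),K\big).$$

*Multipliers.* For $y,w\in\Sigma$ let

$$\tilde y=\frac12\Big(y+\frac{\mathbf 1}{m+1}\Big),\qquad C(y,w)=-\sum_i\tilde y_i\log\tilde w_i .$$

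The function $C(\cdot,w)$ is affine and $y\mapsto C(y,y)$ is concave. Since $C(y,w)-C(y,y)=KL(\tilde y,\tilde w)$, Pinsker's inequality gives the second of the bounds

$$0\le C(y,w)\le\log(2m+2),\qquad C(y,w)\ge C(y,y)+\tfrac18\|y-w\|_1^2. \tag{6}$$

The algorithm keeps approximate gradients $b_i^k$ and bounds $u_i^k$ on their squared errors. At iteration $k$ it uses the function

$$\Theta_k(y)=\sum_iy_i\Big(\varphi_i(x^k)+\frac\tau8u_i^k-\tau\log y_i\Big)+\frac\tau J\sum_{j=0}^{J-1}C_{k,j}(y), \tag{7}$$

where $C_{k,j}(y)=C(y,y)$ if $2^j$ divides $k$, and $C_{k,j}(y)=C(y,y^{[k]_j})$ otherwise. Because of the entropy term, $\Theta_k$ is strictly concave and its maximizer over $\Sigma$ has positive entries.

**Algorithm 2**

*Initial.* Set $b_i^0=0$ and $u_i^0=4$ for all $i$, and $k=0$.

*Step 1.* Let $y^k$ maximize $\Theta_k$ over $\Sigma$.

*Step 2.* If $K$ divides $k$, set $v^k=G_k(y^k)$. Otherwise let $2^j$ be the largest power of two dividing $k$, put $l=k-2^j$, and set

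$$v^k=v^l+G_k(y^k-y^l)+\mathrm{Est}\big(y^l,(\varphi_i'(x^k)-\varphi_i'(x^l)),2^j\big). \tag{8}$$

*Step 3.* Let $d^k$ solve the quadratic subproblem

$$\min_d\ \langle v^k,d\rangle+\tfrac12\langle H^kd,d\rangle,\qquad H^k=E+\frac1\delta\sum_iy_i^kb_i^k(b_i^k)^T, \tag{9}$$

and put $\lambda_k=\langle H^kd^k,d^k\rangle^{1/2}$.

*Step 4 (serious step).* If $\lambda_k\ge\delta$, set $s^k=\alpha d^k/\lambda_k$ and $x^{k+1}=x^k+s^k$, and go to Step 6.

*Step 5 (stop or null step).* Put

$$z_i^k=y_i^k\langle b_i^k,d^k\rangle/\delta,\qquad w^k=G_k(z^k)-\sum_iz_i^kb_i^k .$$

If $\|w^k\|\le2\delta$, set to zero the entries of $y^k+z^k$ with $\varphi_i(x^k)<\psi(x^k)-\delta$, normalize the result to have sum one, and return it together with $x^k$. Otherwise set $s^k=\alpha w^k/\|w^k\|$ and $x^{k+1}=x^k$.

*Step 6.* Evaluate the functions at $x^k+s^k$. With $q^k=s^k/\|s^k\|$ and $\Pi$ the projection onto the unit ball, set

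$$r_i^k=\frac{\varphi_i(x^k+s^k)-\varphi_i(x^k)-\langle b_i^k,s^k\rangle}{\|s^k\|},$$

$$b_i^{k+1}=\Pi(b_i^k+r_i^kq^k),\qquad u_i^{k+1}=\min\{4,\ u_i^k-(r_i^k)^2+6\alpha\}.$$

Increase $k$ by one and go to Step 1.

Since $\lambda_k\ge\|d^k\|$, we always have $0<\|s^k\|\le\alpha$. The indices whose gradients are computed in iteration $k$ play the role of the working set $I_k$. Unlike in (2), the approximate linearizations enter (9) through a quadratic term.

### 2.2. Global convergence and cost

We first relate stationary pairs to (P).

**Lemma 2.1.** *Let $(x,y)$ be a stationary pair and $\mu=\beta(y_1,\dots,y_m)$. Then $\|\mu\|_1\le2L/\sigma$, so $y_0>0$ whenever $\beta>2L/\sigma$. If $y_0>0$, then $(x,\mu)$ satisfies (3).*

*Proof.* By (5), $\|f'(x)+\sum_i\mu_ig_i'(x)\|\le5\delta L_\beta=\varepsilon/2$. If $\mu_i>0$, then $\varphi_i(x)\ge\varphi_0(x)-\delta$. This means $\beta(g_i(x)-\varepsilon/2)\ge-\varepsilon/10$, so $g_i(x)\ge0$. Hence (A2) gives

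$$\sigma\beta(1-y_0)=\sigma\|\mu\|_1\le\Big\|\sum_i\mu_ig_i'(x)\Big\|\le L+\varepsilon/2\le2L .$$

If $y_0>0$, then $\varphi_i(x)\le\varphi_0(x)+\delta$ for every $i$, and therefore $g_i(x)\le\varepsilon$. □

In the next four lemmas $\beta$ is fixed.

**Lemma 2.2.** *Let $e_i^k=\varphi_i'(x^k)-b_i^k$. Then*

$$|r_i^k|\le2,\qquad |r_i^k-\langle e_i^k,q^k\rangle|\le\alpha/2,\qquad \|e_i^k\|^2\le u_i^k\le4 .$$

*Proof.* The first two bounds follow from (4) and $\|b_i^k\|\le1$. They imply

$$\|e_i^k-r_i^kq^k\|^2=\|e_i^k\|^2-(r_i^k)^2+2r_i^k\big(r_i^k-\langle e_i^k,q^k\rangle\big)\le\|e_i^k\|^2-(r_i^k)^2+2\alpha .$$

Since $\varphi_i'(x^k)$ lies in the unit ball, the same upper bound holds for $\|\varphi_i'(x^k)-b_i^{k+1}\|^2$. The numbers $\|e_i^{k+1}\|$ and $\|\varphi_i'(x^k)-b_i^{k+1}\|$ are at most $2$ and differ by at most $\alpha$, so their squares differ by at most $4\alpha$. The third bound follows by induction. □

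Our merit function is $\Psi_k=\Theta_k(y^k)$. For $k\ge1$ we measure the movement of the multipliers by

$$\Gamma_k=\sum_{0\le j<J,\ 2^j\mid k}\|y^k-y^{k-2^j}\|_1^2 .$$

The following lemma is the key to the analysis.

**Lemma 2.3.** *(i) $\psi(x^k)\le\Psi_k\le\psi(x^k)+\delta$.*

*(ii) The entries $y_i^k$ with $\varphi_i(x^k)<\psi(x^k)-\delta$ have sum at most $\delta^2$.*

*(iii) With $h_i=(\varphi_i(x^{k+1})-\varphi_i(x^k))/\tau+(u_i^{k+1}-u_i^k)/8$,*

$$\Psi_{k+1}+\frac{\tau}{8J}\Gamma_{k+1}\le\Psi_k+\tau\log\sum_iy_i^k\exp(h_i). \tag{10}$$

*Proof.* (i) For the lower bound, evaluate $\Theta_k$ at the vertices of $\Sigma$ and use $u_i^k\ge0$ and (6). For the upper bound, note that

$$\Psi_k-\psi(x^k)\le\tau\big(\tfrac12+2\log(2m+2)\big)\le\delta .$$

(ii) Let $\hat\Theta_k$ be (7) with $C(y,y^{[k]_j})$ in place of $C_{k,j}(y)$ for every $j$. The only change is that the terms $C(y,y)$ become $C(y,y^k)$. These two functions have the same value at $y^k$ and the same derivatives there along $\Sigma$. Since $\hat\Theta_k$ is concave, it too is maximized at $y^k$, with value $\Psi_k$. Moreover, $\hat\Theta_k$ is an affine function plus $\tau$ times the entropy. Hence

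$$\hat\Theta_k(y)=\Psi_k-\tau KL(y,y^k)\qquad(y\in\Sigma), \tag{11}$$

and $y_i^k$ is proportional to

$$\exp\Big(\frac{\varphi_i(x^k)}\tau+\frac{u_i^k}8-\frac1{2J}\sum_j\log\tilde y_i^{[k]_j}\Big).$$

Compare an index $i$ as in (ii) with an index attaining $\psi(x^k)$. This gives

$$y_i^k\le\exp(-\delta/\tau+1/2)\sqrt{2m+2}\le\delta^2/(m+1).$$

(iii) If $2^j$ does not divide $k+1$, then $[k+1]_j=[k]_j$. If it does, then $[k]_j=k+1-2^j$, and (6) gives

$$C_{k+1,j}(y^{k+1})\le C(y^{k+1},y^{[k]_j})-\tfrac18\|y^{k+1}-y^{k+1-2^j}\|_1^2 .$$

Summing over $j$ and using (11), we obtain

$$\Psi_{k+1}+\frac\tau{8J}\Gamma_{k+1}\le\hat\Theta_k(y^{k+1})+\tau\langle y^{k+1},h\rangle=\Psi_k+\tau\big(\langle y^{k+1},h\rangle-KL(y^{k+1},y^k)\big).$$

By Jensen's inequality the last bracket is at most $\log\sum_iy_i^k\exp(h_i)$. □

**Lemma 2.4.** *With probability at least $1-\eta/(2\beta)$, all estimates computed in the iterations $k<N$ satisfy*

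$$\Big\|v^k-\sum_iy_i^k\varphi_i'(x^k)\Big\|\le\frac\delta4,\qquad \Big\|G_k(z^k)-\sum_iz_i^k\varphi_i'(x^k)\Big\|\le\frac\delta4. \tag{12}$$

*Proof.* Conditionally on the past, a call of Est with $c\neq0$ averages $B$ independent unbiased estimates of norm at most $A=\rho\delta\|c\|_1$, where $A/\sqrt B\le\delta/\sqrt S$. The norm of its error has expectation at most $A/\sqrt B$, and it changes by at most $2A/B$ when one draw is changed. By the bounded differences inequality [14], it exceeds $(1+t)A/\sqrt B$ with probability at most $\exp(-t^2/2)$. By the choice of $S$, the error is therefore at most $\delta/(4(2J+1))$, except with probability $\eta/(6\beta N)$. There are at most $3N$ calls.

If all estimates in (8) are replaced by the exact sums, (8) becomes an identity. Passing from $k$ to $l$ deletes one nonzero digit among the last $J$ binary digits of $k$. Hence the error of $v^k$ is a sum of the errors of at most $2J+1$ calls. □

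We next show that serious steps and null steps both decrease the merit function.

**Lemma 2.5.** *If (12) holds at iteration $k$ and the algorithm does not stop there, then*

$$\Psi_{k+1}\le\Psi_k-\frac{\tau\delta}{32}-\frac\tau{8J}\Gamma_{k+1}. \tag{13}$$

*If (12) holds and the algorithm stops, it returns a stationary pair.*

*Proof.* We drop the index $k$ where possible. Put $t_i=(\varphi_i(x^{k+1})-\varphi_i(x^k))/\tau$. Then $|t_i|\le1/8$ and $h_i\le t_i-r_i^2/8+3\alpha/4$. Since $r_i^2\le4$ and $1+t_i+t_i^2\ge3/4$,

$$\exp(t_i-r_i^2/8)\le(1+t_i+t_i^2)(1-r_i^2/16)\le1+t_i+t_i^2-\tfrac3{64}r_i^2 .$$

By (10), inequality (13) will follow from

$$\Delta:=\tfrac34\alpha+\sum_iy_i\big(t_i+t_i^2-\tfrac3{64}r_i^2\big)\le-\frac\delta{32}. \tag{14}$$

*Serious step.* Since $Hd=-v$, we have $\langle v,s\rangle=-\alpha\lambda\le-\alpha\delta$. By (4) and (12),

$$\sum_iy_it_i\le\frac{-\alpha\delta+\alpha\delta/4+\alpha^2/2}\tau=-\frac{3\delta}{32}+\frac\alpha{16}.$$

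Also $\tau t_i=\langle b_i,s\rangle+r_i\|s\|$ and $\sum_iy_i\langle b_i,s\rangle^2\le\delta\langle Hs,s\rangle=\delta\alpha^2$. Therefore

$$\sum_iy_it_i^2\le\frac\delta{32}+\frac1{32}\sum_iy_ir_i^2 .$$

Thus $\Delta\le-\delta/16+\alpha$, which gives (14).

In the two remaining cases $\|d\|\le\lambda<\delta$. The definitions of $z$ and $H$ and the Cauchy-Schwarz inequality give

$$|z_i|\le y_i,\qquad \|z\|_1^2\le\sum_i\frac{z_i^2}{y_i}\le\frac{\lambda^2}\delta\le\delta,\qquad v+d+\sum_iz_ib_i=0. \tag{15}$$

*Null step.* Here $t_i=0$, $\|w\|>2\delta$ and $q=w/\|w\|$. By (12), $\|w-\sum_iz_ie_i\|\le\delta/4$. Lemma 2.2 then gives

$$\sum_iz_ir_i\ge2\delta-\delta/4-\alpha/2\ge3\delta/2 .$$

By (15) and the Cauchy-Schwarz inequality, $\sum_iy_ir_i^2\ge9\delta/4$. Hence $\Delta\le\alpha-27\delta/256$, which again gives (14).

*Stop.* By (15), $y+z\ge0$ and $v+G_k(z)=w-d$. So (12) yields

$$\Big\|\sum_i(y_i+z_i)\varphi_i'(x^k)\Big\|\le3.5\,\delta .$$

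By Lemma 2.3(ii), the deleted entries have sum at most $2\delta^2\le\delta/10$. The remaining entries have sum at least $1-\sqrt\delta-2\delta^2\ge3/4$. After normalization the norm is at most $3.6\,\delta/(3/4)<5\delta$, so (5) holds. □

We can now prove the main upper bound.

**Theorem 2.6.** *Suppose that (A1) and (A2) hold, and use Algorithm 2 in Step 1 of Algorithm 1. With probability at least $1-\eta$, Algorithm 1 returns an $\varepsilon$-KKT point and its multiplier after*

$$O\big(\varepsilon^{-2}\log(2m/\varepsilon)\big)$$

*iterations of Algorithm 2, function evaluations and evaluations of $f'$, and after*

$$O\Big(\sqrt M\,\varepsilon^{-2}\log^5\frac{2m}{\varepsilon\eta}\Big)$$

*constraint gradients. The constants depend only on $L$, $D$ and $\sigma$.*

*Proof.* The failure probabilities in Lemma 2.4, for $\beta=1,2,4,\dots$, have sum $\eta$. Assume that none of these failures occurs, and consider one value of $\beta$.

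By (4) and Lemma 2.3(i), $\Psi_0-\Psi_k\le2D$ for all $k$. Summing (13) shows that Algorithm 2 stops at some $k_*<N$ with a stationary pair, and that

$$\sum_{k=1}^{k_*}\Gamma_k\le\frac{16JD}\tau\le\frac{JN\delta}4. \tag{16}$$

Each iteration makes at most one new function evaluation, and $f'$ is needed once at each iterate. The constraint gradients fall into three groups.

(a) Divide the iterations into at most $2N/K$ consecutive blocks of length $K$. In each block, the vectors $a_i^k$ cost at most $K^2$ gradients, and $G_k(y^k)$ costs at most $SK^2$. The last terms of (8) cost at most

$$\sum_{j<J}\frac K{2^{j+1}}\cdot2S4^j\le SK^2 .$$

The total over all blocks is at most $6SKN$.

(b) The term $G_k(y^k-y^l)$ costs at most $1+SK^2\Gamma_k$. By (16) and $K\delta\le2$, the total is at most $N+SJKN/2$.

(c) By (15), $G_k(z^k)$ costs at most $1+SK^2\delta$. The total is at most $N+2SKN$.

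One run therefore costs $O(SJKN)$ constraint gradients. By Lemma 2.1, Algorithm 1 returns an $\varepsilon$-KKT point and uses only values $\beta\le4L/\sigma$. For these values $\delta$ is of the order of $\varepsilon$, so $K=O(\sqrt M)$, $N=O(\varepsilon^{-2}\log(2m/\varepsilon))$ and $SJ=O(\log^4(2m/(\varepsilon\eta)))$. □

For comparison we record a deterministic bound for the same criterion (3). The argument is classical and goes back to Wolfe [19].

**Proposition 2.7.** *Under (A1) and (A2), a deterministic algorithm finds an $\varepsilon$-KKT point with $O(M\varepsilon^{-2})$ function evaluations and gradients. The constant depends only on $L$, $D$ and $\sigma$.*

*Proof.* We carry out Step 1 of Algorithm 1 as follows. At the current point $x$, start with a working set $I$ consisting of one index that attains $\psi(x)$. Let $v$ be the shortest vector in the convex hull of $\{\varphi_i'(x):i\in I\}$. If $\|v\|\le5\delta$, return $x$ and the weights of $v$. Otherwise put $\bar x=x-\delta v/(2\|v\|)$. If $\psi(\bar x)\le\psi(x)-\delta^2$, restart at $\bar x$. If not, add to $I$ an index $i$ that attains $\psi(\bar x)$, and repeat.

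By (4), an added index satisfies

$$\varphi_i(x)\ge\psi(x)-\delta,\qquad \langle\varphi_i'(x),v\rangle<\tfrac94\delta\|v\|<\tfrac12\|v\|^2 .$$

The first inequality shows that a returned pair is stationary. The second shows that $i$ was not in $I$. It also shows that, for $t=\|v\|^2/8$,

$$\|v+t(\varphi_i'(x)-v)\|^2\le\|v\|^2-\|v\|^4/16 .$$

So each addition increases $\|v\|^{-2}$ by at least $1/16$, and $|I|=O(\min\{m,\delta^{-2}\})$. There are at most $D/\delta^2$ restarts, and Lemma 2.1 completes the proof. □

### 2.3. Lower bounds

We now show that Proposition 2.7 is optimal, and that the number of constraint gradients in Theorem 2.6 is optimal up to the logarithmic factor. Some letters are reused in this subsection, and all constants in $O(\cdot)$ are absolute.

Fix two nondecreasing $C^\infty$ functions $\theta$ and $\chi$ on $R$ such that

- $\theta=0$ on $(-\infty,1/2]$ and $\theta=1$ on $[3/4,\infty)$;
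- $\chi$ is odd, $\chi(r)=r$ on $[-2,2]$, $\chi'\le1$, and $\chi$ is constant on $[3,\infty)$.

In particular, $|\chi(r)|\le\min\{|r|,3\}$. Let $c_0>0$ be a sufficiently small absolute constant, suppose that $\varepsilon^2\le c_0$, and put

$$\gamma=100\varepsilon,\qquad b=\min\{m,\lfloor c_0\varepsilon^{-2}\rfloor\},\qquad T=\lfloor c_0\varepsilon^{-2}/\sqrt a\rfloor .$$

Here $a=b$ for the randomized bound and $a=1$ for the deterministic bound.

A vector $z\in R^{Ta}$ consists of blocks $z_1,\dots,z_T\in R^a$. Define

$$s_k=\frac1a\sum_{i=1}^a\theta(z_{k,i}),\qquad P_k=\theta(s_k),\qquad P_0=1 .$$

For $w\in[0,1]^T$ and $C_0=3\max\theta'$, consider the chain

$$\Lambda_w(z)=-\frac1{\sqrt a}\sum_{k=1}^T\sum_{i=1}^a\big(w_kP_{k-1}\chi(z_{k,i})+C_0\theta(z_{k,i})\big).$$

Its partial derivatives satisfy

$$\begin{aligned}-\sqrt a\,\frac{\partial\Lambda_w}{\partial z_{k,i}}&=w_kP_{k-1}\chi'(z_{k,i})+\theta'(z_{k,i})\Big(C_0+\frac{w_{k+1}\theta'(s_k)}a\sum_l\chi(z_{k+1,l})\Big)\\&\ge w_kP_{k-1}\chi'(z_{k,i}),\end{aligned} \tag{17}$$

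where the sum over $l$ is absent for $k=T$. They vanish when $|z_{k,i}|\ge3$. The average of $\theta$ or $\chi$ over one block has gradient $O(a^{-1/2})$ and Hessian $O(1/a)$, and only neighbouring blocks interact. Hence

$$|\Lambda_w|=O(T\sqrt a),\qquad \|\Lambda_w'\|=O(\sqrt T),\qquad \|\Lambda_w''\|=O(1). \tag{18}$$

Let $\nu(z)$ have the entries $\mathrm{sign}(z_{k,i})[|z_{k,i}|-1]_+$. Let $X(z)$ be the norm of the part of $\nu(z)$ on which $|z_{k,i}|\ge3$. We shall use smooth functions $\Phi_1,\dots,\Phi_b$ on $R^{Ta}$ with two properties.

**(B1)** $\Phi_j(0)=0$, $\gamma\|\Phi_j'\|\le1/2$, $\|\Phi_j''\|=O(1)$, and $\gamma^2b^{-1}\sum_j\Phi_j\ge-1$.

**(B2)** For every probability vector $y\in R^b$ with $\|y-\mathbf 1/b\|\le2\varepsilon$, there is $w\in[1/4,1]^T$ such that, for all $z$,

$$\Big\|\sum_jy_j\Phi_j'(z)-\Lambda_w'(z)\Big\|\le\frac{1+X(z)}{50}.$$

From these functions and orthonormal vectors $\xi_{k,i}\in R^n$ we build a problem. Let $h(r)=r^2/2$ on $[0,1]$ and $h(r)=r-1/2$ for $r\ge1$. Put $R_0=16\sqrt a$ and

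$$\rho(x)=R_0\,\chi(\|x\|/R_0)\frac{x}{\|x\|},\qquad \rho(0)=0,\qquad z_{k,i}(x)=\langle\xi_{k,i},\rho(x)\rangle/\gamma,$$

$$F_j(x)=\gamma^2\Phi_j(z(x))+h\big(\gamma\|\nu(z(x))\|\big)+2h\big([\|x\|-R_0]_+\big).$$

The problem has the variables $(x,\zeta,t)\in R^n\times R^b\times R$ and starts at the origin:

$$\min\ h([t+3]_+)\quad\text{s.t.}\quad F_j(x)+\zeta_j-\frac1b\sum_l\zeta_l-t\le0,\quad j=1,\dots,b. \tag{19}$$

If $m>b$, we append constraints with $g_i\equiv-1$.

**Lemma 2.8.** *If (B1) and (B2) hold, then (19) satisfies (A1) and (A2) with $D=3$, $\sigma=1$ and an absolute constant $L$. Every $\varepsilon$-KKT point of (19) satisfies $P_T(z(x))=1$.*

*Proof.* The map $\rho$ is the identity for $\|x\|\le2R_0$, and $\|\rho\|\le3R_0$, $\|\rho'\|\le1$, $\|\rho''\|=O(1)$. The composition of $h$ with the distance to a closed convex set has a $1$-Lipschitz gradient of norm at most $1$. This applies to $\gamma\|\nu(z)\|$, which is the distance from $\gamma z$ to a cube, and to $[\|x\|-R_0]_+$. Together with (B1), these facts give (A1). The direction of increasing $t$ gives (A2).

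Consider an $\varepsilon$-KKT point. Averaging the $b$ constraints gives $t\ge-1-\varepsilon$, so the objective has derivative $1$ in $t$. The $t$-component of (3) then gives $\sum_{j\le b}\mu_j\ge1/2$. Normalize $(\mu_1,\dots,\mu_b)$ to a probability vector $y$. The $\zeta$- and $x$-components of (3) give

$$\|y-\mathbf 1/b\|\le2\varepsilon,\qquad \Big\|\sum_jy_jF_j'(x)\Big\|\le2\varepsilon .$$

The first two terms of $F_j$ together have a gradient of norm at most $3/2$. The last term has a gradient of norm $2$ when $\|x\|\ge R_0+1$. Hence $\|x\|<R_0+1$, and $\rho$ is the identity near $x$. Taking components along the $\xi_{k,i}$, we find, with $z=z(x)$,

$$\gamma\Big\|\sum_jy_j\Phi_j'(z)+\lambda\nu(z)+\kappa z\Big\|\le2\varepsilon,$$

where $\lambda=1/\max\{1,\gamma\|\nu(z)\|\}$ and $0\le\kappa\le2/R_0=1/(8\sqrt a)$.

Corresponding entries of $\nu(z)$ and $z$ never have opposite signs. If $\lambda<1$, then $\gamma\|\lambda\nu(z)+\kappa z\|\ge1$, and (B1) makes the left side at least $1/2$. So $\lambda=1$.

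Put $Y=\Lambda_w'(z)+\nu(z)+\kappa z$, with $w$ from (B2). On the coordinates with $|z_{k,i}|\ge3$ the first term vanishes, so $X(z)\le\|Y\|$. By (B2), $\|Y\|\le1/50+(1+\|Y\|)/50$. Thus $\|Y\|\le2/49<1/16$.

Suppose that $P_T<1$, and let $k$ be the first index with $P_k<1$. Then $P_{k-1}=1$ and $s_k<3/4$, so more than $a/4$ indices $i$ satisfy $z_{k,i}<3/4$. For such an $i$, (17) gives

$$Y_{k,i}\le-\frac1{4\sqrt a}+\frac1{8\sqrt a}\quad\text{if }z_{k,i}\ge-2,\qquad Y_{k,i}\le-1\quad\text{if }z_{k,i}<-2 .$$

Hence $\|Y\|\ge1/16$, a contradiction. □

For the randomized bound we take $a=b$ and distribute the new directions of each block among the constraints. Put

$$U_k=P_k+\dots+P_T,\qquad \omega_k=P_{k-1}\big(1-\theta(U_k)\big),\qquad \pi_j=b\sum_{k=1}^T\omega_k\,\chi(z_{k,j}/\sqrt b),$$

$$\Phi_j=\Lambda_{\mathbf 1}+\frac1b\sum_l\pi_l-\pi_j . \tag{20}$$

**Lemma 2.9.** *The functions (20) satisfy (B1) and (B2). Moreover, let $1\le k\le T$, and call "hidden" all coordinates of the blocks after $k$ and some set of more than $b/2$ coordinates of block $k$. On the open set where all hidden coordinates have modulus less than $1/2$, the function $\Phi_j$ depends on no hidden coordinate except possibly $z_{k,j}$.*

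*Proof.* We first show that, for any fixed $q\in R^T$, the function $Q=\sum_kq_k\omega_k$ satisfies

$$|Q|\le2\|q\|_\infty,\qquad \|Q'\|=O(\|q\|_\infty/\sqrt b),\qquad \|Q''\|=O(\|q\|_\infty/b). \tag{21}$$

Assume that $\|q\|_\infty=1$ and fix $z$. Terms with $U_k\ge3/4$ vanish at $z$ together with their derivatives. The other indices, if there are any, form a segment $k\ge k_0$, and $\sum_{l\ge k_0-1}P_l\le2$. This gives the first bound.

It also shows that, as a function of $(P_1,\dots,P_T)$, $Q$ has first and second partial derivatives of size $O(1)$ at this point, and that those involving an index $l<k_0-1$ vanish. The gradients $P_l'$ are supported on disjoint blocks, and $\|P_l''\|=O(1/b)$. Since $\theta\ge0$, we have $(\theta')^2\le2\theta\max|\theta''|$. Hence $\|P_l'\|^2=O(P_l/b)$, and so

$$\sum_{l\ge k_0-1}\|P_l'\|^2=O(1/b).$$

By the Cauchy-Schwarz inequality, $\sum_{l\ge k_0-1}|\langle P_l',d\rangle|=O(\|d\|/\sqrt b)$ for every $d$. The chain rule now gives (21).

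Apply (21) with $q_k=\chi(z_{k,j}/\sqrt b)$ and, for the mixed second derivatives in a direction $d$, with $q_k=\chi'(z_{k,j}/\sqrt b)d_{k,j}$. Since $\sum_k\omega_k\le2$, the product rule gives $\|\pi_j'\|=O(\sqrt b)$ and $\|\pi_j''\|=O(1)$. The average of the $\Phi_j$ is $\Lambda_{\mathbf 1}$. So (B1) follows from (18) when $c_0$ is small.

For (B2), take $w=\mathbf 1$ and $e=y-\mathbf 1/b$. Then $\sum_jy_j\Phi_j-\Lambda_{\mathbf 1}=-\sum_je_j\pi_j$. Differentiating the factors $\chi$ in $\sum_je_j\pi_j$ gives a vector of norm at most $2\sqrt b\|e\|$. Differentiating the factors $\omega_k$ gives $\sum_kq_k\omega_k'$, where

$$|q_k|=b\Big|\sum_je_j\chi(z_{k,j}/\sqrt b)\Big|\le\sqrt b\,\|e\|\,\|z_k\|\le\sqrt b\,\|e\|\big(3\sqrt b+X(z)\big).$$

By (21), the whole gradient has norm $O(\varepsilon(\sqrt b+X(z)))$. This is at most $(1+X(z))/50$ when $c_0$ is small.

On the open set in the last assertion, $P_l=0$ for all $l\ge k$. Thus $\omega_k=P_{k-1}$, $\omega_l=0$ for $l>k$, and no $P_l$ or $\omega_l$ depends on a hidden coordinate. The blocks after $k$ do not contribute to (20). A hidden coordinate $z_{k,i}$ contributes $-P_{k-1}z_{k,i}/\sqrt b$ to $\Lambda_{\mathbf 1}$ and the opposite amount to $b^{-1}\sum_l\pi_l$. It occurs in $\pi_j$ only if $i=j$. □

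**Theorem 2.10.** *There are absolute constants $L\ge1$, $c_1>0$ and $\varepsilon_0>0$ with the following property. Let $m\ge1$, $0<\varepsilon\le\varepsilon_0$ and $V\ge1$. In every sufficiently large dimension, depending on $m$, $\varepsilon$ and $V$, consider the problems (P) that satisfy (A1) and (A2) with this $L$, $D=3$, $\sigma=1$ and $x^0=0$. Consider algorithms that make at most $V$ function evaluations.*

*(i) Every randomized algorithm that uses fewer than $c_1\sqrt M\varepsilon^{-2}$ constraint gradients fails, on some such problem, to return an $\varepsilon$-KKT point with probability at least $1/2$.*

*(ii) Every deterministic algorithm that uses fewer than $c_1M\varepsilon^{-2}$ constraint gradients fails on some such problem.*

*Both statements hold even if $f$ is known in advance and no multiplier has to be returned.*

*Proof.* We use (19), in which only the $F_j$ are unknown. We have $b\ge c_0M/2$ and $T\ge c_0\varepsilon^{-2}/(2\sqrt a)$. In both cases it therefore suffices to treat algorithms that use fewer than $Tb/2$ gradients $F_j'$. We regard the output as one more query point.

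(i) Take $a=b$ and the functions (20), and let $(\xi_{k,i})$ be a uniformly random orthonormal system.

*A simulated run.* The vectors $\xi_{k,i}$ are disclosed gradually, starting with current block $k=1$. At every query point $x$ we reveal all of $z(x)$, which determines the function values. When $F_j'(x)$ is requested, we disclose $\xi_{k,j}$. If at least $b/2$ vectors of block $k$ are then disclosed, we disclose the whole block and increase $k$ by one. We answer the request by the chain rule formula for $F_j'(x)$, omitting the terms of the undisclosed vectors.

Fewer than $Tb/2$ requests are made, so $k\le T$ throughout. Let $\mathcal A$ be the event that, at every query point, all coordinates of $z(x)$ whose vectors were undisclosed before that query have modulus less than $1/2$. On $\mathcal A$ the omitted terms are zero, by Lemma 2.9 and the definition of $\nu$. The simulated run is then the true run. Its output has $P_T=0$, so by Lemma 2.8 it is not an $\varepsilon$-KKT point.

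*The probability of $\mathcal A$.* Let $W$ be the span of the query points and disclosed vectors so far, and let $\Pi_W$ be the orthogonal projection onto $W$. Its dimension is bounded independently of $n$.

Given the random seed and all revealed data, the law of $(\xi_{k,i})$ is invariant under the orthogonal maps that fix $W$ pointwise. This follows by induction. The observation $z(x)$ is unchanged by the maps that also fix $x$, and conditioning an invariant law on one vector leaves it invariant under the stabilizer of that vector.

Let $\xi$ be undisclosed. If a query point enlarges $W$ by a unit vector $e\perp W$, then $\|\Pi_W\xi\|^2$ increases by $\langle\xi,e\rangle^2$. By invariance, this increase has conditional expectation at most $1/(n-\dim W)$. If another vector $\bar\xi$ is disclosed and $\|\Pi_W\bar\xi\|<1$, then, because $\xi\perp\bar\xi$, the new value of $\|\Pi_W\xi\|^2$ is

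$$\|\Pi_W\xi\|^2+\frac{\langle\Pi_W\xi,\Pi_W\bar\xi\rangle^2}{1-\|\Pi_W\bar\xi\|^2}\le\frac{\|\Pi_W\xi\|^2}{1-\|\Pi_W\bar\xi\|^2}.$$

The numbers of vectors and of such operations do not depend on $n$. By induction over the operations, the largest value of $\|\Pi_W\xi\|$ over undisclosed $\xi$ tends to zero in probability as $n\to\infty$, uniformly over the algorithms.

For a query point $x$ we have $\rho(x)\in W$, so the corresponding coordinate of $z(x)$ has modulus at most $3R_0\|\Pi_W\xi\|/\gamma$. Thus $\mathcal A$ has probability greater than $1/2$ for large $n$. By averaging, some fixed orthonormal system makes the algorithm fail with probability greater than $1/2$.

(ii) Take $a=1$ and $\Phi_j=\Lambda_{w^j}$, where $w^j\in\{0,1\}^T$ and, for each $k$, at least $b/2$ of the numbers $w_k^j$ equal $1$. Property (B1) follows from (18). Also $\sum_jy_j\Phi_j=\Lambda_w$ with $w=\sum_jy_jw^j$. For $y$ as in (B2) we have $w_k\ge1/2-2\varepsilon\sqrt b\ge1/4$, so (B2) holds.

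We choose the data during the run, in stages. At the start of stage $k$, the vectors $\xi_l$ and the numbers $w_l^j$ have been fixed for $l<k$. Every later vector will be chosen orthogonal to the earlier vectors and to all points queried up to the time of its choice. This is possible for large $n$.

Hence $z_l(x)=0$ for $l\ge k$ at each query of stage $k$. The function values there do not depend on unfixed data. By (17), $F_j'(x)$ depends on unfixed data only through $w_k^j\xi_k$.

For the first $\lfloor b/2\rfloor$ gradient requests of the stage, we set $w_k^j=0$ for the requested $j$. At the next request we set all remaining $w_k^j$ to $1$, choose $\xi_k$, answer, and pass to stage $k+1$. Each completed stage takes more than $b/2$ requests, so stage $T$ is not completed.

Finally, set all unfixed coefficients to $1$, and choose the remaining vectors orthogonal to all query points, including the output. All answers are correct for the resulting problem. The output has $z_T=0$, hence $P_T=0$, and Lemma 2.8 completes the proof. □

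## 3. Concluding remarks

Under (A1) and (A2), and with no restriction on the dimension, we have determined how far working sets can reduce the number of constraint gradients in the worst case. The order is $M\varepsilon^{-2}$ for deterministic algorithms. For randomized algorithms it is $\sqrt M\varepsilon^{-2}$ up to a logarithmic factor, and this is attained with $\tilde O(\varepsilon^{-2})$ function evaluations. In particular, $\tilde O(\varepsilon^{-3})$ constraint gradients always suffice, with only logarithmic dependence on $m$.

The results concern evaluations only. Algorithm 2 evaluates all constraint values in every iteration, stores $m+1$ approximate gradients and solves a linear system, and we have not tested it numerically. The lower bounds require high dimension, since in dimension $n$ the whole Jacobian can be approximated from $n+1$ function evaluations. The exact logarithmic factor in the randomized case remains open.
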